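# On-line minority games, evolving capitals and poverty traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minority Game with evolving capitals and one strategy per agent, the batch theory of Galla and Zhang predicts an efficient market whenever there are more than two speculators per information pattern. We ask whether speculators who start poor ever reach that state in the original on-line game, and prove that they need not. Consider a large game with random information, invested fraction $\varepsilon\in(0,1)$ and effectively $\nu$ producers per pattern. If $\nu$ and the initial capital are small enough, then with probability close to one the speculators stay marginal and the market stays predictable for ever. At fixed $\varepsilon$ and as $\nu\to0$, this trap persists up to $\exp[(1+o(1))\varepsilon^2/(8\nu)]$ speculators per pattern, and the exponent is sharp. Equal and sufficiently large initial capitals make the same market efficient, so the game is bistable. As $\varepsilon\to0$ with a fixed number of at least two speculators per pattern, the long-run market share of initially poor speculators jumps from zero to one at $\nu\simeq\varepsilon^2/(8\ln(1/\varepsilon))$.

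## 1. Introduction

Minority Games (MGs) with evolving capitals give a concrete form to an old argument for market efficiency. Producers inject a predictable signal, speculators who bet against it grow richer, and their growing orders remove the signal. Challet, Chessa, Marsili and Zhang [1] simulated such a game and found an absorbing efficient phase. They reported only a weak dependence on the invested fraction of capital, provided it is small, and on the wealth distribution of the producers.

Galla and Zhang [2] reduced the game to one strategy per agent and solved its batch version, in which each update is averaged over all information patterns. The market is then efficient if there are more than two speculators per pattern. This is also the condition for some allocation of capital to cancel the producers' bids. The same count appears in a related model of Patzelt and Pawelzik [3]. The comparison with the on-line game, where one pattern is drawn per round, was left open in [2].

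The counting argument does not say whether the speculators can earn the capitals it requires. Gains compound, so a trader who stakes too much on a favourable bet is ruined by volatility [4]. Volatility is in turn high when the market is thin, that is, when the speculators are poor. This suggests the question studied here: *how many speculators, and how much initial capital, does it take for the on-line game to become efficient?*

Related mechanisms are known in other settings. Thin, volatile markets can coexist with deep ones in equilibrium models of entry [5], and wealth-driven selection can have several locally stable outcomes [6]. In machine learning, gradient noise shrinks multiplicatively updated weights [7, 8], and local criteria are known for it to attract the dynamics to an invariant subspace that contains no minimum [9]. Recent high-dimensional results for such updates use fresh data at each step and give global convergence at small step size [10]. These results do not settle our question. Here the state without speculative capital is unstable in extensively many directions, the survivors are not known in advance, and estimates are needed for all times and uniformly in the system size.

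We prove that, with random information and few enough producers, the on-line game has a permanent poverty trap inside the efficient phase of the batch theory. At fixed invested fraction, the number of speculators per pattern needed to remove the trap is exponentially large in the inverse density of producers, and we find the exact exponent. We also find the order of the equally shared initial capital that avoids the trap. Finally, we locate the boundary of the trap to leading order for small invested fractions. All results concern the exact discrete dynamics. The main external input is a universality theorem of Oymak and Tropp [11], which we use only for the static geometry of the strategies.

## 2. On-line Minority Game with dynamical capitals

### 2.1. Model

There are $P$ information patterns, $N_s$ speculators and $N_p$ producers. Each agent has a strategy $\mathbf a_i\in\{-1,1\}^P$, drawn uniformly and independently. The producers' capitals are constant in time, and are drawn independently from a fixed distribution on $(0,\infty)$ with finite second moment. The speculators, labelled $i=1,\dots,N_s$, have capitals $c_i(t)>0$. Everyone invests a fraction $\varepsilon\in(0,1)$ of their capital.

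As in [2], we let $N=N_s+N_p\to\infty$ at fixed $\alpha=P/N$ and $p=N_p/N\in(0,1)$. The relevant combinations are

$$
n=\frac{1-p}{\alpha},\qquad 
\nu=\frac p\alpha\,\frac{\langle c\rangle_{\rm prod}^2}{\langle c^2\rangle_{\rm prod}},\qquad 
\kappa=\frac{\varepsilon}{2\sqrt\nu}.
$$

Thus $n$ is the number of speculators per pattern and $\nu$ is the effective number of producers per pattern. The efficient phase $\alpha<(1-p)/2$ of [2] is the region $n>2$. We write *w.h.p.* for events depending on the strategies and the producers' capitals whose probability tends to one as $N\to\infty$.

Let $\mathbf b=\sum_{\rm prod}c_j\mathbf a_j$. We choose the unit of money so that its Euclidean norm is $|\mathbf b|=1$. In the original currency this unit is asymptotically $(PN_p\langle c^2\rangle_{\rm prod})^{1/2}$. Let $k$ be the producers' total capital, and put

$$
W=\sum_{i=1}^{N_s}c_i,\qquad V=k+W,\qquad \mathbf A=\mathbf b+\sum_{i=1}^{N_s}c_i\mathbf a_i,\qquad W_0=W(0).
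$$

Unless stated otherwise, the patterns $\mu(t)$ are independent and uniform. The on-line dynamics of [2] is

$$
c_i(t+1)=c_i(t)\big[1-a_i^{\mu(t)}\rho(t)\big],\qquad \rho(t)=\varepsilon r(t),\qquad r(t)=\frac{A^{\mu(t)}(t)}{V(t)}.
$$

The return satisfies $|r|\le1$, so capitals stay positive. We write $\Delta f=f(t+1)-f(t)$, abbreviate $\mu(t)$ to $\mu$, and denote by $\mathbb E_t$ the average over $\mu(t)$ given the past. Then

$$
\Delta V=\Delta W=-\rho\,(A^\mu-b^\mu)=\rho b^\mu-\rho^2V/\varepsilon. \tag{1}
$$

With $\mathbf e_\mu$ the coordinate vectors, the observables are

$$
S_T=\frac1T\sum_{t<T}\frac WV,\qquad 
\bar{\mathbf r}_T=\frac PT\sum_{t<T}r\,\mathbf e_\mu,\qquad 
\bar{\mathbf A}_T=\frac PT\sum_{t<T}A^\mu\mathbf e_\mu,\qquad 
H_T=|\bar{\mathbf A}_T|^2 .
$$

Here $S_T$ is the speculators' mean share of capital, and hence of volume. The vector $\bar{\mathbf r}_T$ lists the mean returns conditional on each pattern, and $H_T$ is the predictability of [2] up to normalisation. With producers alone, $k\bar{\mathbf r}_T\to\mathbf b$ and $H_T\to1$.

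We also use the cumulative variables

$$
\mathbf x(T)=\sum_{t<T}\rho\,\mathbf e_\mu,\qquad s(T)=\sum_{t<T}\frac{\varepsilon}{PV},\qquad I(T)=\sum_{t<T}W\Delta s .
$$

They satisfy

$$
\mathbb E_t\Delta\mathbf x=\mathbf A\,\Delta s,\qquad ks+I=\frac{\varepsilon T}{P},\qquad 
S_T=\frac{I}{ks+I},\qquad k\bar{\mathbf r}_T=(1-S_T)\frac{\mathbf x}{s}. \tag{2}
$$

Since $1=|\mathbf b|\le k\sqrt P$, we have $\Delta s\le1$. Also $W\Delta s\le1$.

Limits $T\to\infty$ are taken at fixed $N$. We repeatedly use the martingale law of large numbers: a sum of $T$ uniformly bounded terms differs almost surely by $o(T)$ from the sum of their conditional means.

### 2.2. Geometry of the strategies

For a standard Gaussian $\zeta$ let $F(\tau)=\mathbb E(\zeta-\tau)_+^2$, and define

$$
n_-=\frac{\varepsilon}{65}\max_{0\le\tau\le\kappa}\frac{(1-\tau/\kappa)^2}{F(\tau)},\qquad 
n_+=\max_{0\le\tau\le\kappa}\frac{1-\tau^2/\kappa^2}{F(\tau)} .
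$$

These two numbers will bracket the boundary of the trap. Since $F(\tau)\sim\sqrt{2/\pi}\,\tau^{-3}e^{-\tau^2/2}$, for large $\kappa$ they satisfy, up to absolute constants,

$$
n_-\asymp\varepsilon\kappa^{-1}e^{\kappa^2/2},\qquad n_+\asymp\kappa\, e^{\kappa^2/2}. \tag{3}
$$

Let $\tilde{\mathbf b}=\sum_{\rm prod}c_j\mathbf a_j/(\sum_{\rm prod}c_j^2)^{1/2}$, so that $\mathbf b=\tilde{\mathbf b}/|\tilde{\mathbf b}|$. Given the producers' capitals, the entries of $\tilde{\mathbf b}$ are independent, symmetric, uniformly sub-Gaussian and of variance one. The law of large numbers, a union bound and the central limit theorem therefore give, in probability,

$$
\frac{|\tilde{\mathbf b}|^2}{P}\to1,\qquad k\to\sqrt\nu,\qquad \max_\mu|b^\mu|\to0,\qquad 
\frac1{N_s}\sum_i(-\mathbf a_i\cdot\mathbf b-\tau)_+^2\to F(\tau). \tag{4}
$$

The matrix of speculators' strategies has norm $(1+o(1))(\sqrt{N_s}+\sqrt P)$ [12]. For $n\ge2$ it follows that w.h.p.

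$$
\sum_i(\mathbf a_i\cdot\mathbf v)^2\le3N_s|\mathbf v|^2\qquad\text{for all }\mathbf v\in\mathbb R^P. \tag{5}
$$

We need the following cases of Theorems I(b) and II(a) of [11]. Let $\Pi$ be a $P\times D$ matrix, with $P/D$ tending to a positive limit. Suppose its entries are independent and symmetric, with variance one and uniformly bounded fifth moments. Let $E$ be a non-empty closed subset of the unit sphere of $\mathbb R^D$, let $\boldsymbol\zeta$ be a standard Gaussian vector, and fix $\beta,\beta'>0$.

- **(U1)** If $E$ is the intersection of the sphere with a convex cone and $\mathbb E(\max_{\mathbf v\in E}\boldsymbol\zeta\cdot\mathbf v)_+^2\ge(1+\beta)P$, then w.h.p. $\Pi\mathbf v=0$ for some $\mathbf v\in E$.
- **(U2)** If $\mathcal E:=\mathbb E\min_{\mathbf v\in E}(\sqrt P+\boldsymbol\zeta\cdot\mathbf v)\ge\beta\sqrt P$, then w.h.p. $\min_{\mathbf v\in E}|\Pi\mathbf v|\ge(1-\beta')\mathcal E$.

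**Lemma 1.**

(a) *Let $\tau\ge0$ and $0<\eta<1$ satisfy $nF(\tau)<\eta^2-\eta^4/4$. Then w.h.p. there is a vector $\mathbf g$ with $|\mathbf g|\le1$, $\mathbf g\cdot\mathbf b\ge1-\eta^2/2$ and $\mathbf a_i\cdot\mathbf g\ge-\tau$ for all speculators. In particular $|\mathbf g-\mathbf b|\le\eta$.*

(b) *If $n>2$, there is $J=J(n)>1$ such that w.h.p. each of the equations $\sum_iy_i\mathbf a_i=\pm\mathbf b$ has a solution with $1/J\le N_sy_i\le J$ for all $i$.*

(c) *If $n>n_+$, there is $\kappa'>\kappa$ such that w.h.p. $\sum_iy_i\mathbf a_i=-\mathbf b$ has a non-negative solution with $\sum_iy_i\le1/\kappa'$.*

*Proof.* Let $\Pi$ have columns $\mathbf a_1,\dots,\mathbf a_{N_s},\tilde{\mathbf b}$, and write $\mathbf v=(y_1,\dots,y_{N_s},y_0)$. Sums over $i$ exclude $0$. If $y_0=1/|\tilde{\mathbf b}|$, then $\Pi\mathbf v=\mathbf b+\sum_iy_i\mathbf a_i$.

(a) Choose $\omega>1-\eta^2/2$ with $\beta:=1-(\omega^2+nF(\tau))^{1/2}>0$, and set $\phi(\mathbf v)=\omega y_0-\tau P^{-1/2}\sum_iy_i$. For $0\le u\le\omega$, let $E_u$ be the set of non-negative unit vectors with $\phi\ge u$. On $E_u$,

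$$
\boldsymbol\zeta\cdot\mathbf v\le\tau\sum_iy_i+\sum_i(\zeta_i-\tau)_+y_i+|\zeta_0|
\le\Big[P\omega^2+\sum_i(\zeta_i-\tau)_+^2\Big]^{1/2}-u\sqrt P+|\zeta_0| .
$$

By symmetry and Jensen's inequality, $\mathcal E\ge(u+\beta-o(1))\sqrt P$. Hence (U2) gives $|\Pi\mathbf v|\ge(u+\beta/2)\sqrt P$ on $E_u$. Applying this to the finitely many multiples $u$ of $\beta/2$ in $[0,\omega]$, we obtain $|\Pi\mathbf v|\ge\sqrt P\,\phi(\mathbf v)$ for all $\mathbf v\ge0$. Taking $y_0=1/|\tilde{\mathbf b}|$ gives

$$
\inf_{\mathbf y\ge0}\ \max_{|\mathbf g|\le1}\Big[\mathbf g\cdot\mathbf b+\sum_iy_i(\mathbf a_i\cdot\mathbf g+\tau)\Big]\ge1-\eta^2/2 .
$$

The minimax theorem now provides $\mathbf g$.

(b) For $j>1$ consider the cone on which $y_0\le\sqrt{N_s}\,y_i\le j^2y_0$ for all $i$. It contains the vector with $y_0=\sqrt{N_s}/j$ and with $y_i$ equal to $\zeta_i$ clipped to $[1/j,j]$. For this vector, $(\boldsymbol\zeta\cdot\mathbf v)_+^2/(P|\mathbf v|^2)$ converges in probability, and the limit tends to $n/2>1$ as $j\to\infty$. For large fixed $j$, (U1) therefore gives a non-zero null vector in the cone. It has $y_0>0$, and scaling it to $y_0=1/|\tilde{\mathbf b}|$ proves the claim for $-\mathbf b$ with $J=2j^2\sqrt n$. Reversing the sign of the last column treats $+\mathbf b$.

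(c) By continuity of $n_+$ in $\kappa$, there is $\kappa''>\kappa$ with $nF(\tau)+\tau^2/\kappa''^2>1$ for all $\tau\ge0$. Let $f(\tau)=\mathbb E(\zeta-\tau)_+$, and choose $\tau$ to solve $\tau=n\kappa''^2f(\tau)$. Consider the cone $y_i\ge0$, $\kappa''\sum_iy_i\le\sqrt P\,y_0$. Take $y_i=(\zeta_i-\tau)_+$ and the least admissible $y_0$. Both $\boldsymbol\zeta\cdot\mathbf v/P$ and $|\mathbf v|^2/P$ then converge to $nF(\tau)+\tau^2/\kappa''^2>1$. Apply (U1), scale as in (b), and take any $\kappa'\in(\kappa,\kappa'')$. ∎

## 3. Poor speculators

### 3.1. Analytical solution

Throughout this section, $0<\delta\le1$ and $2\le n<\delta^2n_-$. We can then choose $0\le\tau<\kappa_1<\kappa$ such that $nF(\tau)<\delta^2\varepsilon d^2/65$, where $d=1-\tau/\kappa_1$. Set

$$
\eta=\frac{\delta d\sqrt\varepsilon}{8},\qquad B=\frac{2\kappa_1}{\sqrt\varepsilon}.
$$

Since $4\kappa_1\eta+B\eta\le6\kappa_1\eta/\sqrt\varepsilon$, we have

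$$
\kappa_1(1-4\eta)-B\eta\ge\tau+\kappa_1d/4. \tag{6}
$$

Moreover $nF(\tau)<\frac{64}{65}\eta^2\le\eta^2-\eta^4/4$. So w.h.p. Lemma 1(a) supplies a vector $\mathbf g$, the bound (5) holds, and by (4)

$$
k\le\frac{\varepsilon}{2\kappa_1},\qquad \frac\varepsilon k\max_\mu|b^\mu|\le\frac{\eta}{1+\eta}. \tag{7}
$$

Fix such a realisation. The same choice of $\tau,\kappa_1,\eta$ serves for every smaller $\nu$.

The vector $\mathbf g$ is close to the producers' signal, but no speculator has an edge larger than $\tau$ against it. We will show that the cumulative return stays near the line through $\mathbf g$, while volatility costs every speculator more than this edge.

#### 3.1.1. Volatility drag

Let $\psi(u)=|u|-\ln(1+|u|)$. For $|u|<1$ one has $u^2/4\le\psi(u)\le|u|$ and $\ln(1+u)\le u-\psi(u)$. Define

$$
\Lambda(T)=\sum_{t<T}\psi(\rho),\qquad \mathbf z=\mathbf x-s\mathbf g,\qquad G=\Lambda-\tau s+\ln(1/W_0).
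$$

The update rule and $\mathbf a_i\cdot\mathbf g\ge-\tau$ give

$$
c_i\le c_i(0)\,e^{-\mathbf a_i\cdot\mathbf x-\Lambda}\le\frac{c_i(0)}{W_0}\,e^{-\mathbf a_i\cdot\mathbf z-G}. \tag{8}
$$

Since $u\le e^u$, it follows that $c_i(\mathbf a_i\cdot\mathbf z+G)\le c_i(0)/W_0$. Summing over $i$ and using $|\mathbf b-\mathbf g|\le\eta$, we find

$$
\mathbf z\cdot(\mathbf A-\mathbf g)\le\eta|\mathbf z|+1-GW. \tag{9}
$$

Thus speculative capital pushes $\mathbf z$ back towards zero when $G$ is large.

Next we bound the growth of $\Lambda$ from below. Write $\boldsymbol\rho=\varepsilon\mathbf A/V$ and $\Sigma=\sum_\mu\psi(\rho^\mu)=P\,\mathbb E_t\Delta\Lambda$. For $|h|<1$, the Legendre transform of $\psi$ is $-|h|-\ln(1-|h|)$, which is at most $h^2/(2-2|h|)$. Take $h=\theta b^\mu$ with $0\le\theta\le\varepsilon/k$, and sum over $\mu$. By (7),

$$
\Sigma\ge\theta\,\mathbf b\cdot\boldsymbol\rho-(1+\eta)\theta^2/2 .
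$$

Replacing $\mathbf b$ by $\mathbf g$ costs at most $\theta\eta|\boldsymbol\rho|\le2\theta\eta\sqrt\Sigma\le\eta(\theta^2/2+2\Sigma)$. Therefore

$$
(1+2\eta)(\Sigma+\theta^2/2)\ge\theta\,\mathbf g\cdot\boldsymbol\rho\ge\frac{\theta\varepsilon}{V}\big(1-\eta^2/2-\tau W\big).
$$

Using $1/P=V\Delta s/\varepsilon$, we conclude that

$$
\mathbb E_t\Delta\Lambda\ge\Big[\theta(1-2\eta-\tau W)-\frac{\theta^2(k+W)}{2\varepsilon}\Big]\Delta s,\qquad 0\le\theta\le\varepsilon/k. \tag{10}
$$

The choice $\theta=2\kappa_1$ is allowed by (7), and gives

$$
\mathbb E_t\Delta\Lambda\ge\big[\kappa_1(1-4\eta)-B^2W\big]\Delta s. \tag{11}
$$

#### 3.1.2. Confinement for all times

Speculative capital lowers the drag in (11), but it increases the restoring force in (9). The following function balances the two effects. For a constant $m\ge5B$ to be chosen, let

$$
R=(|\mathbf z|^2+m^2)^{1/2},\qquad \Psi=G-BR .
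$$

We have $|\Delta\mathbf z|^2\le2\rho^2+2(\Delta s)^2\le8\Delta\Lambda+2\Delta s$. Concavity of the square root, together with (2) and (9), gives

$$
\Delta R\le\frac{\mathbf z\cdot\Delta\mathbf z}{R}+\frac{4\Delta\Lambda+\Delta s}{m},\qquad 
\mathbb E_t\frac{\mathbf z\cdot\Delta\mathbf z}{R}\le\Big(\eta+\frac1m-\frac{GW}{R}\Big)\Delta s. \tag{12}
$$

Hence

$$
\Delta\Psi\ge Y:=\Big(1-\frac{4B}{m}\Big)\Delta\Lambda-\Big(\tau+\frac Bm\Big)\Delta s-B\,\frac{\mathbf z\cdot\Delta\mathbf z}{R}.
$$

Suppose $\Psi(t)\ge0$, so that $G/R\ge B$. Keep $(B/m)\Delta\Lambda$ in reserve and apply (11) to the rest of the first term. With (6) and (12), this yields

$$
\mathbb E_tY\ge\frac Bm\,\mathbb E_t\Delta\Lambda+\Big[\frac{\kappa_1d}{4}-\frac{(5\kappa_1+2)B}{m}+\frac{5B^3}{m}W\Big]\Delta s .
$$

Fix $m$ so large that $(5\kappa_1+2)B/m\le\kappa_1d/8$. Then, for some $\gamma_1>0$,

$$
\mathbb E_tY\ge\gamma_1\big[\mathbb E_t\Delta\Lambda+(1+W)\Delta s\big]\qquad\text{whenever }\Psi(t)\ge0. \tag{13}
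$$

We also have $|Y|\le C_1(|\rho|+\Delta s)\le2C_1$, and hence $Y^2\le8C_1^2(\Delta\Lambda+\Delta s)$. The constants $m,\gamma_1,C_1$ depend only on $\varepsilon,\tau,\kappa_1$.

A standard exponential drift argument [13] now applies. Take $\gamma=\min\{1/(2C_1),\gamma_1/(8C_1^2)\}$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, inequality (13) gives $\mathbb E_te^{-\gamma Y}\le1$ whenever $\Psi(t)\ge0$. So $e^{-\gamma\Psi}$, stopped when $\Psi$ is first negative, is a positive supermartingale. As $\Psi(0)=\ln(1/W_0)-Bm$, the maximal inequality gives

$$
\mathbb P\big(\Psi(t)\ge0\text{ for all }t\big)\ge1-e^{\gamma Bm}W_0^{\gamma}. \tag{14}
$$

#### 3.1.3. Long-time analysis

We now work almost surely on the event in (14). Summing (13) gives $G\ge\Psi\ge\gamma_1(s+I)-o(T)$. By (2), $G$ therefore grows at least linearly in $T$.

We claim that, for any $B'>0$,

$$
G\ge B'|\mathbf z|\ \text{ for all large }t\quad\Longrightarrow\quad|\mathbf z|+B'I\le\eta s+o(T). \tag{15}
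$$

Indeed, (12) holds with any positive integer $m'$ in place of $m$, and with the corresponding $R'\le|\mathbf z|+m'$ in place of $R$. Since $G\to\infty$, the hypothesis gives $\liminf G/R'\ge B'$. Summing (12) and using $s,I,\Lambda\le T$, we obtain $|\mathbf z|+B'I\le\eta s+6T/m'+o(T)$. Letting $m'\to\infty$ proves (15).

Apply (15) first with $B'=B$. Together with (2), it shows that $s$ grows linearly in $T$, and that

$$
\limsup|\mathbf z|/s\le\eta,\qquad w:=\limsup I/s\le\eta/B. \tag{16}
$$

Let $\lambda=\liminf\Lambda/s$. From (11), (16) and (6),

$$
\lambda-\tau\ge\kappa_1d/4,\qquad\text{and hence}\qquad\lambda-\tau\ge\lambda d/4. \tag{17}
$$

The second inequality uses $\tau+\kappa_1d/4\le\kappa_1$.

Next, $\tau w\le\eta/2$, so $1-2\eta-\tau w\ge11/16$. Sum (10), let $T\to\infty$, and choose $\theta=\varepsilon(1-2\eta-\tau w)/(k+w)$. This gives

$$
\lambda\ge\frac{\varepsilon(1-2\eta-\tau w)^2}{2(k+w)}\ge\frac{\varepsilon}{5(k+w)} .
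$$

Since $\liminf G/s=\lambda-\tau$, we may apply (15) again with any $B'<(\lambda-\tau)/\eta$. Thus

$$
w\le\frac{\eta^2}{\lambda-\tau}\le\frac{20\eta^2}{\varepsilon d}(k+w)\le\frac{\delta^2}{3}(k+w).
$$

The observables can now be read off.

*Share.* By (2), $\limsup S_T=w/(k+w)\le\delta^2/3$.

*Returns.* By (16), $\limsup|\mathbf x/s-\mathbf b|\le2\eta\le\delta/4$. The last identity in (2) then gives

$$
\limsup|k\bar{\mathbf r}_T-\mathbf b|\le\frac\delta4+\Big(1-\frac\delta4\Big)\frac{\delta^2}{3}\le\frac\delta2 .
$$

*Predictability.* From (1) and $|A^\mu-b^\mu|\le V$,

$$
\Delta(V^2)\le2\varepsilon A^\mu b^\mu-(2\varepsilon-\varepsilon^2)(A^\mu)^2\le2\varepsilon A^\mu b^\mu-\varepsilon k^2r^2 .
$$

Each pattern has limiting frequency $1/P$. Summing over time and applying Cauchy–Schwarz to each pattern, we get

$$
\mathbf b\cdot\bar{\mathbf A}_T\ge\frac{k^2P}{2T}\sum_{t<T}r^2-o(1)\ge\frac12|k\bar{\mathbf r}_T|^2-o(1)\ge\frac18-o(1).
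$$

*Individual capitals.* By (5), at most $12N_s|\mathbf z|^2/G^2$ speculators have $\mathbf a_i\cdot\mathbf z<-G/2$. By (8), all others have $c_i\le e^{-G/2}$. Equations (16) and (17) give $\limsup12|\mathbf z|^2/G^2\le3\delta^2\varepsilon/\kappa_1^2$. This is less than $\delta^2\varepsilon$, because $F(\tau)<1/130<F(\sqrt3)\approx0.012$ forces $\kappa_1>\tau>\sqrt3$.

### 3.2. The poverty trap

We have proved the following.

**Theorem 1.** *Let $0<\delta\le1$ and $2\le n<\delta^2n_-$. There are constants $C,\gamma>0$, independent of $N$ and valid also for every smaller $\nu$, such that w.h.p. the following holds for every positive initial condition. With probability at least $1-CW_0^\gamma$ over the random patterns,*

$$
\limsup_{T\to\infty}S_T\le\frac{\delta^2}{3},\qquad 
\limsup_{T\to\infty}|k\bar{\mathbf r}_T-\mathbf b|\le\frac\delta2,\qquad 
\liminf_{T\to\infty}H_T\ge\frac1{64}.
$$

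*On the same event there is $\beta>0$, which may depend on $N$, such that at every large time $T$ all but at most $\delta^2\varepsilon N_s$ speculators have $c_i(T)\le e^{-\beta T}$.*

Three comments help to interpret this result.

(i) *The trap is not linear stability of the state $W=0$.* Against the producers alone, the mean logarithmic gain of a small speculator over $P$ rounds is $2\kappa(-\mathbf a_i\cdot\mathbf b-\kappa)+o(1)$. A fraction $\mathbb P(\zeta>\kappa)>0$ of the speculators can therefore invade. Their success does not deepen the market enough for the rest to follow.

(ii) *The failure of the batch prediction can be large.* For $\varepsilon=1/2$ and $\nu=1/400$ one has $\kappa=5$. Taking $\tau=4.6$ and using $F(\tau)\le\sqrt{2/\pi}\,\tau^{-3}e^{-\tau^2/2}$ gives $n_->200$. The trap then persists with a hundred times as many speculators as the batch theory requires.

(iii) *The producers' wealth distribution matters.* It enters through $\langle c\rangle^2_{\rm prod}/\langle c^2\rangle_{\rm prod}$, whereas the batch transition does not depend on it. For any $\varepsilon$, $p$ and $n\ge2$, sufficiently unequal producers create a trap.

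## 4. Rich or numerous speculators

### 4.1. Analytical solution

In this section the sequence of patterns is arbitrary. Put $\ell(u)=-\frac12\ln(1-u^2)$. For $a=\pm1$ and $|u|<1$,

$$
\ln(1-au)=-a\operatorname{artanh}u-\ell(u),\qquad|\operatorname{artanh}u-u|\le\ell(u). \tag{18}
$$

The inequality follows by comparing power series. Define

$$
\Gamma(T)=\sum_{t<T}\ell(\rho),\qquad\mathbf v(T)=\sum_{t<T}\operatorname{artanh}(\rho)\,\mathbf e_\mu .
$$

If $\Gamma$ and $W$ stay bounded, then $\sum_tr(t)^2<\infty$ and $A^{\mu(t)}(t)\to0$, so $H_T\to0$. We give two conditions under which they do.

#### 4.1.1. Large initial capital

Suppose $n>2$ and $c_i(0)=W_0/N_s$. By (18), $W=W_0e^{-\Gamma}N_s^{-1}\sum_ie^{-\mathbf a_i\cdot\mathbf v}$. For either solution in Lemma 1(b), the normalised weights $y_i/\sum_jy_j$ are at most $J^2/N_s$, and $\sum_jy_j\le J$. Jensen's inequality, applied with the favourable sign, gives

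$$
W\ge J^{-2}W_0\exp\big(|\mathbf b\cdot\mathbf v|/J-\Gamma\big). \tag{19}
$$

Set

$$
\Gamma_0=\ln(2J^2),\qquad\Gamma_1=\Gamma_0+\ell(\varepsilon),\qquad 
M=\Gamma_1+J\big(\Gamma_1+\ln(4J^2)\big),\qquad W_*=4J^2Me^{\Gamma_1}.
$$

We show by induction that if $W_0\ge W_*$, then $\Gamma\le\Gamma_0$ and $W\le2W_0$ at all times. This holds at time zero. Suppose it holds before time $T$.

Up to and including time $T$ we then have $\Gamma\le\Gamma_1$ and $W\le4W_0$. So (18) and (19) give $|\mathbf b\cdot\mathbf x|\le|\mathbf b\cdot\mathbf v|+\Gamma\le M$. On this interval the quantity $Z=W-\mathbf b\cdot\mathbf x-M$ satisfies $Z\le W$, and (1) gives $\Delta Z=-\rho^2V/\varepsilon\le-\rho^2Z$. Iterating,

$$
W(T)\le W_0e^{-2\Gamma(T)}+2M\le2W_0 .
$$

Comparing the first of these inequalities with (19), we find

$$
J^{-2}\le e^{-\Gamma(T)}+2Me^{\Gamma_1}/W_0\le e^{-\Gamma(T)}+\tfrac12J^{-2}.
$$

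Hence $\Gamma(T)\le\Gamma_0$, which closes the induction.

#### 4.1.2. Many speculators

Suppose $n>n_+$, and take $\mathbf y$ from Lemma 1(c). We use the function

$$
L=\sum_i(c_i-y_i\ln c_i),
$$

the classical Lyapunov function for Lotka–Volterra systems and multiplicative updates [14, 15]. It is bounded below and tends to infinity with $W$. By (1) and (18),

$$
\Delta L=-\frac{\rho^2V}{\varepsilon}-b^\mu(\operatorname{artanh}\rho-\rho)+\ell(\rho)\sum_iy_i .
$$

Now $\rho^2\ge2(1-\rho^2)\ell(\rho)$ and $V(1-\rho^2)\ge V-|A^\mu|\ge k-|b^\mu|$. Therefore

$$
\Delta L\le-\Big[\frac{2(k-|b^\mu|)}{\varepsilon}-|b^\mu|-\frac1{\kappa'}\Big]\Delta\Gamma .
$$

By (4), the bracket converges to $1/\kappa-1/\kappa'>0$, uniformly in $\mu$. So w.h.p. $\Gamma$ and $W$ stay bounded from every positive initial condition.

### 4.2. Bistability and phase diagram

These two arguments establish the following.

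**Theorem 2.** *In each case below, w.h.p., every sequence of patterns gives $\sum_tr(t)^2<\infty$ and $H_T\to0$.*

(a) *$n>2$, and the speculators start with equal capitals whose total is at least $W_*(n,\varepsilon)$. This constant does not depend on $\nu$ or $N$.*

(b) *$n>n_+$, and the initial capitals are arbitrary and positive.*

Theorems 1 and 2 together answer the question of the introduction.

(i) *Bistability.* For $2<n<n_-$, the same agents with the same strategies make the market efficient if they start equally and sufficiently rich. If they start sufficiently poor, they leave it predictable with probability close to one.

(ii) *Number of speculators.* Efficiency from every initial condition fails for $2\le n<n_-$ and holds for $n>n_+$. By (3), at fixed $\varepsilon$ and as $\nu\to0$,

$$
\ln n_-\sim\ln n_+\sim\frac{\varepsilon^2}{8\nu}.
$$

In the opposite limit $\kappa\to0$ one has $n_+\to2$, and the batch threshold is recovered.

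(iii) *Initial capital.* Fix $\varepsilon$ and $n>2$, take equal initial capitals, and let $\nu$ be small. The constants in Theorems 1 and 2(a) are then independent of $\nu$, so the outcome changes at $W_0$ of order one. In the original currency, the speculators need a total capital of order

$$
\big(PN_p\langle c^2\rangle_{\rm prod}\big)^{1/2}.
$$

This is $\nu^{-1/2}$ times the producers' total capital. For example, speculators who initially own 99% of all capital have $W_0=99k$. As $\nu\to0$, their long-run share tends to zero in probability.

(iv) *Comparison with batch dynamics.* After a change of clock, the continuous-time batch flow is $\dot c_i=-c_i\,\mathbf a_i\cdot\mathbf A$. For any non-negative solution of $\sum_iy_i\mathbf a_i=-\mathbf b$ it satisfies $\dot L=-|\mathbf A|^2$. By Lemma 1(b), it therefore has no trap when $n>2$.

## 5. Small invested fractions

### 5.1. Analytical solution

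When $\varepsilon\to0$ at fixed $n$, the factor $\varepsilon$ in (3) matters, and Theorem 2(b) no longer matches Theorem 1. We show that it is Theorem 1 which gives the correct boundary. Fix $n\ge2$ and $\xi>0$, and put

$$
\nu=\xi\,\frac{\varepsilon^2}{8\ln(1/\varepsilon)},\qquad\text{so that}\qquad e^{-\kappa^2/2}=\varepsilon^{1/\xi}. \tag{20}
$$

If $\xi<1$, then (3) gives $n_-=\varepsilon^{1-1/\xi+o(1)}\to\infty$. So Theorem 1 applies with any fixed $\delta$ once $\varepsilon$ is small.

Now let $\xi>1$, and redefine $\tau=\kappa+1$ and $\eta=\frac14F(\tau)^{1/2}$. For small $\varepsilon$ we have $nF(2\tau)<\eta^2-\eta^4/4$. So w.h.p. Lemma 1(a) gives a vector $\mathbf g$ with $|\mathbf g-\mathbf b|\le\eta$ and $\mathbf a_i\cdot\mathbf g\ge-2\tau$ for all $i$. By (4), w.h.p. also

$$
\frac{\varepsilon}{2k(1-\varepsilon)}\le\tau\le\frac\varepsilon k,\qquad 
\sum_i(-\mathbf a_i\cdot\mathbf b-\tau)_+^2\ge\frac34N_sF(\tau). \tag{21}
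$$

We derive two constraints that hold almost surely from any positive initial condition. First, (1) implies

$$
\Delta\ln V\le\frac{\rho b^\mu}{V}-\frac{\rho^2}{\varepsilon}\le\frac{\varepsilon(b^\mu)^2}{2V^2}-\frac{\rho^2}{2\varepsilon}.
$$

Since $V\ge k$ and $\mathbb E_t(b^\mu)^2=1/P$, summation gives $\sum_{t<T}\rho^2\le\varepsilon s/k+o(T)$. Equation (1) also gives $c_i(T)\le W_0+T$. Using $\ln(1-a\rho)\ge-a\rho-\rho^2/(2-2\varepsilon)$ and (21), we obtain

$$
\mathbf a_i\cdot\mathbf x\ge-\tau s-o(T)\qquad\text{for all }i. \tag{22}
$$

Second, summing (1) gives $\sum_{t<T}\rho^2V/\varepsilon\le\mathbf b\cdot\mathbf x+W_0$. The sum of $\varepsilon/V$ over the occurrences of any one pattern is $s+o(T)$. Applying Cauchy–Schwarz to each component of $\mathbf x$ therefore yields

$$
|\mathbf x|^2\le s\,\mathbf b\cdot\mathbf x+o(T^2). \tag{23}
$$

Take times $T\to\infty$ along which $S_T$ tends to its lower limit. Pass to a subsequence on which $s/T$ and all the bounded quantities $T^{-1}\sum_{t<T}c_i\Delta s$ converge. If $s/T\to0$, then $S_T\to1$ by (2).

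Otherwise let $y_i=\lim s^{-1}\sum_{t<T}c_i\Delta s$, and put $w=\sum_iy_i$ and $\mathbf h=\sum_iy_i\mathbf a_i$. By (2), $\mathbf x/s\to\mathbf b+\mathbf h$ and $S_T\to w/(k+w)$.

Equation (22) now reads $\mathbf a_i\cdot\mathbf h\ge-\mathbf a_i\cdot\mathbf b-\tau$. With (5) and (21), this gives $|\mathbf h|\ge2\eta$. Equation (23) gives

$$
|\mathbf h|^2\le-\mathbf b\cdot\mathbf h\le-\mathbf g\cdot\mathbf h+\eta|\mathbf h|\le2\tau w+\eta|\mathbf h| ,
$$

so $w\ge\eta^2/\tau$. In either case,

$$
1-\liminf S_T\le\frac{k\tau}{\eta^2}\le\frac{16\varepsilon}{F(\kappa+1)}=\varepsilon^{1-1/\xi+o(1)},
$$

which tends to zero with $\varepsilon$.

### 5.2. Phase transition

The two cases combine as follows.

**Theorem 3.** *Fix $n\ge2$, $\delta\in(0,1)$ and a positive $\xi\ne1$, and let $\nu$ be given by (20). For every sufficiently small fixed $\varepsilon$, w.h.p., the following holds for every positive initial condition.*

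(a) *If $\xi<1$, then $\limsup S_T\le\delta$ with probability at least $1-CW_0^\gamma$. The constants $C,\gamma>0$ may depend on $\varepsilon$, but not on $N$.*

(b) *If $\xi>1$, then $\liminf S_T\ge1-\delta$ almost surely.*

For producers with equal capitals, the critical fraction of producers is thus

$$
p_c\simeq\frac{\alpha\varepsilon^2}{8\ln(1/\varepsilon)} .
$$

Below it, sufficiently poor speculators remain a negligible part of the market. Above it, within the scaling (20), they take over the market however little they start with.

## 6. Discussion and concluding remarks

In the on-line game, the existence of an efficient allocation of capital does not imply that selection finds it. The condition $n>2$ of [2] is sufficient for speculators with equal and large enough capitals. Poor speculators must also survive the volatility of the market they enter. The relevant parameter for them is $\varepsilon^2/\nu$, which plays no part in the batch phase diagram. This is consistent with the simulations of [2], which used $p=1/2$ and equal or exponentially distributed producer capitals, far from the region covered by Theorem 1.

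Several points remain open. At fixed $\varepsilon$ we have found the exponent of the boundary, but $n_+$ and $n_-$ differ by a factor of order $\kappa^2/\varepsilon$. Theorem 3(b) shows that the speculators dominate the volume, and does not assert that returns vanish. In the trap we bound time averages without proving convergence to a stationary state. Our constant $C$ is very large, and we have not shown that the escape probability vanishes as $N\to\infty$ at fixed small $W_0$.

Theorem 2 applies to any information sequence, including real market histories, whereas Theorems 1 and 3 use independent patterns. It would be interesting to know whether the trap survives real histories, or the choice between several strategies allowed in [1].
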